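\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\a{\mathbf a}\def\b{\mathbf b}\def\g{\mathbf g}\def\h{\mathbf h}
\def\n{\mathbf n}\def\p{\mathbf p}\def\r{\mathbf r}\def\s{\mathbf s}
\def\u{\mathbf u}\def\v{\mathbf v}\def\w{\mathbf w}\def\x{\mathbf x}
\def\y{\mathbf y}\def\z{\mathbf z}\def\H{\mathbf H}\def\Null{\mathbf 0}
\def\setB{\mathcal B}\def\setC{\mathcal C}\def\setH{\mathcal H}
\def\setK{\mathcal K}\def\setX{\mathcal X}
\def\RR{\mathbb R}\def\NN{\mathbb N}\def\Dc{\Delta_{\mathrm c}}

\title{The Adaptive Projected Subgradient Method at Infeasible Levels:
A Sharp Threshold with Application to MIMO Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
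\maketitle

\begin{abstract}
The MIMO detectors of Fink, Cavalcante, and Sta\'nczak apply the adaptive projected subgradient method (APSM) with a target level that starts below the optimal value and rises slowly. Their analysis discards the iterations in which this level is infeasible. We show that, when a constraint is active, these iterations are responsible for the accuracy of the method. Let the cost be convex with $L$-Lipschitz gradient, let $\gamma$ be the norm of the gradient at a constrained minimizer, and let $\mu\in(0,2)$ be the relaxation parameter. The update remains quasi-nonexpansive as long as the level undershoots the optimal value by at most $(4-\mu)\gamma^2/(2\mu L)$, and any larger undershoot admits cycles. We use this threshold to determine the worst-case final error for levels that rise in increments of size $\delta$. For box-constrained least squares with $\gamma>0$, the error is exponentially small in $1/\delta$. In contrast, feasible levels, including the exact optimal value, in general give no better than sublinear convergence.
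\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{ubgradient} projections reduce the minimization of a convex function $f$ over a closed convex set $\setK$ to a feasibility problem. One picks a level $\rho$ and looks for a point of $\setK$ with $f(\x)\le\rho$. Polyak's method \cite{polyak} takes $\rho$ to be the optimal value $f^\star$. The adaptive projected subgradient method (APSM) \cite{yo} allows the cost, and hence the level, to vary with the iteration.

Since $f^\star$ is rarely known, Fink, Cavalcante, and Sta\'nczak \cite{fcs}, following \cite{cs}, sweep the level upward along a fixed schedule. They use this scheme for detection in multiple-input multiple-output (MIMO) systems. Their convergence theorem applies once the level has passed $f^\star$, and it treats all earlier iterations as an arbitrary initialization \cite[Remark~1]{fcs}. They state without proof that a slow sweep ends near the optimum, and they recommend slow sweeps in order to obtain many iterations at feasible levels \cite[Sec.~III-B]{fcs}.

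This paper asks what the method does \emph{before} its level becomes feasible. Our first goal is to find out how much infeasibility the APSM tolerates. Theorem~\ref{thm:window} gives the exact answer for smooth costs. There is an interval of levels below $f^\star$ on which the update attracts every point of $\setK$ to the true minimizers, although the sublevel set does not meet $\setK$.

Our second goal is to determine the accuracy of a sweep with increments $\delta$. Theorems~\ref{thm:sweep} and \ref{thm:lower} give matching upper and lower bounds. If the gradient at the solution has a fixed nonzero norm, the worst-case error in the objective is of order $\delta^{1/3}$ for a sweep that starts at $f^\star$, and of order $\delta$ for a sweep that starts sufficiently far below $f^\star$. Under quadratic growth the latter error is exponentially small in $1/\delta$. This proves the statement in \cite{fcs}, but by a mechanism different from the one suggested there: with an active constraint, a slow sweep takes at most one step at a feasible level (Proposition~\ref{prop:mimo}).

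\subsection{Relation to Existing Studies on Level Methods}
For a fixed level below $f^\star$, the classical results guarantee only that the best objective value approaches $f^\star$ up to an error proportional to the undershoot \cite{polyak,ahks}. Examples of nonconvergence are given in \cite{od}. The monotonicity result \cite[Thm.~2(a)]{yo} admits infeasible levels, but it requires $\mu<2(f(\x)-f^\star)/(f(\x)-\rho)$. This bound depends on $f^\star$ and vanishes at the solution. The methods in \cite{gk,hk} obtain exact convergence by adjusting the level in response to observed values, which a fixed schedule does not do.

The closest work that we know is by Lee \cite{lee}. In the setting of Lagrangian relaxation, he shows that the projection can compensate for an unattainable Polyak target. There, capture is guaranteed near the solution, while capture from distant points depends on the trajectory. The idea that the projection can absorb a wrong target is therefore not ours. Our contribution is a global guarantee for smooth costs and arbitrary closed convex sets, with the optimal constant, together with the resulting analysis of sweeps. It is also known that normal components of subgradients can stall projected methods \cite{lps}; Proposition~\ref{prop:slow} quantifies this effect for the detector.

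\subsection{Preliminaries and Notation}
Let $\setH$ be a real Hilbert space and let $\setK\subset\setH$ be a nonempty closed convex set with projector $P_\setK$ and normal cones $N_\setK(\x)$. We write $d(\x,\setC)$ for the distance to a set $\setC$ and $(a)_+:=\max\{a,0\}$. The function $f:\setH\to\RR$ is convex with $L$-Lipschitz gradient, and its set $\setX$ of minimizers over $\setK$ is nonempty. We set $F:=f-f^\star$, where $f^\star:=\min_\setK f$. The relaxation parameter $\mu\in(0,2)$ is fixed. The letter $C$ denotes positive constants that depend only on $\mu$.

\begin{fact}\cite[Ch.~18]{bc}\label{fact:smooth}
For $0\le t\le2/L$, the mapping $\x\mapsto\x-t\nabla f(\x)$ is nonexpansive. Moreover, $(\forall\x,\y\in\setH)$
\begin{equation}\label{eq:smooth}
\frac{\|\nabla f(\y)-\nabla f(\x)\|^2}{2L}\le f(\y)-f(\x)-\langle\nabla f(\x),\y-\x\rangle\le\frac L2\|\y-\x\|^2 .
\end{equation}
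\end{fact}

Applying \eqref{eq:smooth} to two minimizers shows that $\nabla f$ takes a single value $\g^\star$ on $\setX$. We define
\[
\gamma:=\|\g^\star\| .
\]
Thus $\gamma>0$ if and only if $\nabla f$ has no zero in $\setK$. We say that $f$ has \emph{quadratic growth} with constant $m\in(0,L]$ if $(\forall\x\in\setK)$ $F(\x)\ge\frac m2d(\x,\setX)^2$.

The APSM update for the cost $(f-\rho)_+$ is the mapping $T_\rho:\setK\to\setK$ given by
\begin{equation}\label{eq:T}
T_\rho(\x):=P_\setK\big(\x-t_\rho(\x)\nabla f(\x)\big),\qquad
t_\rho(\x):=\mu\frac{(f(\x)-\rho)_+}{\|\nabla f(\x)\|^2},
\end{equation}
where $t_\rho(\x):=0$ if $\nabla f(\x)=\Null$. A level $\rho$ is \emph{feasible} if $\rho\ge f^\star$.

\section{The APSM at Infeasible Levels}
\subsection{The Critical Undershoot}
Define
\[
\Dc:=\frac{4-\mu}{2\mu}\cdot\frac{\gamma^2}{L}.
\]
The following theorem is our main result. It places no restriction on the step size $t_\rho(\x)$, which can be far larger than $2/L$.

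\begin{theorem}\label{thm:window}
Let $\theta\in[0,1]$, let $\Delta:=f^\star-\rho\le\theta\Dc$, and set $c:=\min\{\mu/2,\,(1-\theta)^2(2-\mu)\}$.
\begin{enumerate}[(a)]
\item For all $\x\in\setK$ and $\z\in\setX$, the point $\x':=T_\rho(\x)$ satisfies
\begin{equation}\label{eq:main}
\|\x-\z\|^2-\|\x'-\z\|^2\ \ge\ c\max\Big\{t_\rho(\x)\min\{F(\x),F(\x')\},\ \tfrac15\|\x-\x'\|^2\Big\}.
\end{equation}
Under quadratic growth, it also satisfies
\begin{equation}\label{eq:contr}
\big(1+\tfrac12\,c\,m\,t_\rho(\x)\big)\,d(\x',\setX)^2\le d(\x,\setX)^2 .
\end{equation}
\item If $\Delta>0$, then $\mathrm{Fix}(T_\rho)=\setX$ and
\begin{equation}\label{eq:tmin}
(\forall\x\in\setK)\quad t_\rho(\x)\ge\frac{\mu\Delta}{\gamma^2+2L\Delta}.
\end{equation}
If $0<\Delta<\Dc$, every orbit of $T_\rho$ converges weakly to a point of $\setX$. Under quadratic growth, its distance to $\setX$ decays geometrically.
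\item The threshold $\Dc$ is sharp. For all $L,\gamma>0$ and every $\Delta>\Dc$, there is a problem with these constants, with $\setK$ a square in $\RR^2$, for which $T_{f^\star-\Delta}$ has a cycle of period two outside $\setX$.
\end{enumerate}
\emph{Proof:} See Appendix~\ref{apx:window}.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:window} relaxes the assumption in \cite[Thm.~2]{fcs} that each cost attains the value zero on $\setK$. If $0\le\Delta\le\theta\Dc$ with $\theta<1$, then \eqref{eq:main} and firm nonexpansivity of $P_\setK$ show that $T_\rho P_\setK$ is $(c/6)$-attracting quasi-nonexpansive with fixed point set $\setX$. By \cite[Props.~1 and 2, Thm.~1]{fcs}, an orbit of a sequence of such mappings converges strongly under summable perturbations if the common fixed points contain a ball of a hyperplane. Here $f$ and $\rho$ may change in every iteration.
\end{remark}

\begin{remark}
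Let $f=\frac12d(\cdot,\setC)^2$ for a closed convex set $\setC$ disjoint from $\setK$, and let $\rho=0$. Then $T_\rho$ is a step of under-relaxed alternating projections, $L=1$, and $\Delta=\gamma^2/2<\Dc$. Hence the familiar convergence of alternating projections for disjoint sets with attained distance (cf.\ \cite{cg}) is an instance of Theorem~\ref{thm:window}(b).
\end{remark}

\subsection{Accuracy of a Level Sweep}
From now on $\setK$ has diameter at most $D$. A \emph{sweep} is a sequence
\begin{equation}\label{eq:sweep}
\x_0\in\setK,\qquad(\forall n\in\NN)\quad\x_{n+1}=T_{\rho_n}(\x_n),
\end{equation}
where $(\rho_n)_{n\in\NN}$ is nondecreasing and unbounded. Since $f$ is bounded on $\setK$, there is a first index $\nu$ with $f(\x_\nu)\le\rho_\nu$. The sweep is constant from this index on, so the only question is the quality of its \emph{output} $\hat\x:=\x_\nu$.

The objective values are not monotone, and a good intermediate iterate need not give a good output. The next lemma provides a condition after which the values can no longer increase. It holds at feasible and infeasible levels alike.

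\begin{lemma}\label{lem:trap}
If $k<\nu$ and $\|\nabla f(\x_k)\|^2\ge15L\,(f(\x_k)-\rho_k)$, then $(f(\x_n))_{n\ge k}$ is nonincreasing.

\emph{Proof:} See Appendix~\ref{apx:trap}.
\end{lemma}

\begin{theorem}\label{thm:sweep}
Let $\Delta_0:=\gamma^2/(64L)$, and suppose that $\rho_0\le f^\star-\Delta_0$.
\begin{enumerate}[(a)]
\item Let $0<\delta\le LD^2$, and suppose that $\rho_{n+1}-\rho_n\le\delta$ whenever $\rho_n<f(\hat\x)$. Then
\begin{equation}\label{eq:law}
f(\hat\x)-f^\star\le C\min\left\{\sqrt{\delta LD^2},\ \frac{\delta L^2D^2}{\gamma^2}\right\},
\end{equation}
where the second term is $+\infty$ if $\gamma=0$.
\item Suppose that $f$ has quadratic growth and that $\rho_{n+1}-\rho_n\le\delta$ whenever $\rho_n<f^\star$. Consider the superiorized sweep $\x_{n+1}=T_{\rho_n}(\x_n+\beta_n\v_n)$, where $\beta_n\ge0$ and $\x_n+\beta_n\v_n\in\setK$. Let $n_1$ be the first index with $\rho_{n_1}\ge f^\star-\Delta_0$. Then, for every $n$ with $\rho_n\ge f^\star$,
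\begin{equation}\label{eq:exp}
d(\x_n,\setX)\le2D\exp\left(-\frac{m\gamma^2}{CL^2\delta}\right)+\sum_{k=n_1}^{n-1}\beta_k\|\v_k\| .
\end{equation}
\end{enumerate}
\emph{Proof:} See Appendix~\ref{apx:sweep}.
\end{theorem}

The sweep uses none of the quantities $f^\star$, $L$, $m$, $\gamma$, and $D$. The next theorem shows that starting at a still lower level cannot improve the bounds, and that they fail without the infeasible levels.

\begin{theorem}\label{thm:lower}
Let $L,D,\gamma>0$, $0<\delta\le LD^2$, and $\rho_n=\rho_0+n\delta$. In each of the following cases, there are a constrained least-squares problem in $\RR^3$ with constants $L,D,\gamma$ and a point $\x_0\in\setK$ with the stated property.
\begin{enumerate}[(a)]
\item If $0<m\le\min\{L/20,\ \gamma^2/(LD^2)\}$, the problem has quadratic growth with constant $m$, and
\[
(\forall\rho_0\in\RR)\quad d(\hat\x,\setX)\ge\frac D6\exp\left(-\frac{Cm\gamma^2}{L^2\delta}\right).
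\]
\item If $\gamma^2\ge L\sqrt{\delta LD^2}$, then $(\forall\rho_0\in\RR)$ $f(\hat\x)-f^\star\ge\delta L^2D^2/(C\gamma^2)$.
\item If $\delta$ is sufficiently small in terms of $L,D,\gamma$, then $(\forall\rho_0\ge f^\star)$ $f(\hat\x)-f^\star\ge(\delta\gamma^2D^2)^{1/3}/C$.
\end{enumerate}
\emph{Proof:} See Appendix~\ref{apx:lower}.
\end{theorem}

Taking $\gamma^2=L\sqrt{\delta LD^2}$ in (b) shows that $\sqrt{\delta LD^2}$ is the exact order of the worst case over all $\gamma$. For $\rho_0=f^\star$, the order $\delta^{1/3}$ in (c) is also exact, by \eqref{eq:feas} in Appendix~\ref{apx:sweep}.

\section{Application to MIMO Detection}
We use the real-valued model $\y=\H\s+\w$ of \cite{fcs}, with $\H\in\RR^{2N\times2K}$. The entries of $\s$ are independent and uniform on a symmetric alphabet of $M\ge2$ points with largest element $a_{\max}$. The noise $\w\sim\mathcal N(\Null,\frac{\sigma^2}2\mathbf I)$ is independent of $\s$. The basic detector of \cite{fcs} is the sweep \eqref{eq:sweep} with
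\[
f(\x)=\|\H\x-\y\|^2,\qquad\setK=\setB:=[-a_{\max},a_{\max}]^{2K},\qquad\rho_n=\rho_0q^n,
\]
where $\rho_0>0$ and $q>1$. The elements $\x^\star$ of $\setX$ are the outputs of the box-relaxation decoder. We have $L=2\|\H\|_2^2$ and $D=2a_{\max}\sqrt{2K}$, and $\gamma>0$ exactly when no zero-forcing (unconstrained least-squares) estimate lies in $\setB$.

\subsection{Guarantees for Arbitrary Channels}
\begin{prop}\label{prop:mimo}
Let $\H\ne\Null$ and $\rho_0\le f^\star/2$.
\begin{enumerate}[(a)]
\item If $q\le3/2$ and $\|\w\|\le\|\H\|_2D$, then
$\|\H\hat\x-\y\|\le\|\H\x^\star-\y\|+C\sqrt{q-1}\,\|\H\|_2D$.
\item If $\gamma>0$, there is $a>0$, independent of $q$, $\rho_0$, and $\x_0$, such that $d(\hat\x,\setX)\le2De^{-a/(q-1)}$. Moreover, for all $q$ sufficiently close to $1$, at most one index $n<\nu$ has a feasible level.
\end{enumerate}
\end{prop}
\begin{proof}
Since $\gamma^2=4\|\H^T(\H\x^\star-\y)\|^2\le2Lf^\star$, we have $\Delta_0\le f^\star/32$, so Theorem~\ref{thm:sweep} applies.

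(a) Take $\delta=(q-1)f(\hat\x)$. Then $\delta\le\frac12(\|\w\|+\|\H\|_2D)^2\le LD^2$. Divide \eqref{eq:law} by $\sqrt{f(\hat\x)}$ and use $\sqrt{f(\hat\x)}-\sqrt{f^\star}\le F(\hat\x)/\sqrt{f(\hat\x)}$.

(b) On $\setB$ we have $F(\x)\ge\|\H(\x-\x^\star)\|^2$, so $\setX=\{\x\in\setB\mid\H\x=\H\x^\star\}$. Hoffman's bound \cite{hoffman} states that the distance to the solution set of a consistent linear system of inequalities is at most a constant times the residual. Thus $f$ has quadratic growth. With $\delta=(q-1)f^\star$, \eqref{eq:exp} gives $d(\x_n,\setX)\le2De^{-a/(q-1)}$ at every feasible level, in particular for $n=\nu$. At the second feasible level we have $\rho_n-f^\star\ge(q-1)f^\star$. Because $f$ is Lipschitz on $\setB$, this exceeds $F(\x_n)$ for $q$ close to $1$, and then $\nu\le n$.
\end{proof}

The exponent can be bounded independently of the signal-to-noise ratio. The proof uses a classical sign-counting argument (cf.\ \cite{wendel}) and the chi-bar-square description of projections of Gaussian vectors onto cones \cite{shapiro}.

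\begin{prop}\label{prop:random}
Let $\H$ be any matrix with full column rank, let $\Gamma$ be the condition number of $\H^T\H$, and let $\rho_0\le\sigma^2K/(12M)$. With probability at least $1-e^{-K/(2M)}-(2/e)^N$, all iterates with $\rho_n\ge2N\sigma^2$ satisfy
\[
\|\x_n-\x^\star\|\le2D\exp\left(-\frac{K}{CMN\Gamma^2(q-1)}\right).
\]
\end{prop}
\begin{proof}
Let $P$ be the projector onto the range of $\H$, and let $(\b_i)$ be the basis of this range defined by $\langle\b_i,\H\v\rangle=v_i$. Put $O:=\{i\mid|s_i|=a_{\max}\}$, $\epsilon_i:=\mathrm{sign}(s_i)$, and $\setC:=\mathrm{cone}\{\epsilon_i\b_i\mid i\in O\}$. The point $\H(\x^\star-\s)$ lies in the polar cone of $\setC$, so Moreau's decomposition gives
\[
\|P(\H\x^\star-\y)\|=\|\H(\x^\star-\s)-P\w\|\ge\|P_\setC(\w)\| .
\]
For $J\subset O$, let $P_J$ be the projector onto $\mathrm{span}\{\b_i\mid i\in J\}$. Let $I$ be the set of indices with nonzero coefficient in $P_\setC(\w)$, so that $P_\setC(\w)=P_I\w$. We have $I=J$ if and only if the coefficients of $P_J\w$ have the signs $(\epsilon_i)_{i\in J}$ and $(\forall i\in O\setminus J)$ $\epsilon_i\langle\w-P_J\w,\b_i\rangle\le0$. Almost surely these coefficients and inner products are nonzero, so exactly one sign pattern on $O$ gives $I=J$. Given $(\w,O)$, the set $I$ is therefore a uniform subset of $O$. Hence $I$ is independent of $\w$ and contains each index independently with probability $1/M$.

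Given $I$, the variable $Z:=2\|P_I\w\|^2/\sigma^2$ is chi-square with $|I|$ degrees of freedom. Thus $\mathbb E\,e^{-3Z/2}=\mathbb E\,2^{-|I|}\le e^{-K/M}$, and Markov's inequality gives $\Pr\{Z\le K/(3M)\}\le e^{-K/(2M)}$. The Chernoff bound gives $\Pr\{\|\w\|^2\ge2N\sigma^2\}\le(2/e)^N$. Outside these two events,
\[
\frac{\sigma^2K}{6M}\le\|P(\H\x^\star-\y)\|^2\le f^\star\le\|\w\|^2\le2N\sigma^2 .
\]
In particular, $\rho_0\le f^\star/2$. Quadratic growth holds with $m=L/\Gamma$, and $\gamma^2\ge2m\|P(\H\x^\star-\y)\|^2$. For $\delta=(q-1)f^\star$ we obtain $m\gamma^2/(L^2\delta)\ge K/(6MN\Gamma^2(q-1))$, and \eqref{eq:exp} completes the proof.
\end{proof}

For fixed $M$, $N/K$, $\Gamma$, and $\rho_0/(N\sigma^2)$, a suitable choice of $q$ thus gives accuracy $\varepsilon D$ after $O(\log(1/\varepsilon))$ iterations, at every system size and noise level.

\subsection{Comparison with Feasible Levels}
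No choice of feasible levels can match this rate on a nondegenerate instance, even with knowledge of $f^\star$.

\begin{prop}\label{prop:slow}
Let $\H$ have full column rank. Suppose that $A:=\{i\mid|x_i^\star|=a_{\max}\}$ contains some but not all indices, and that $(\forall i\in A)$ $g_i^\star\ne0$. Let $Q$ be the projector onto the coordinates outside $A$. There exist $r,b>0$ with the following property. If $\x_0\in\setB$, $r_0:=\|\x_0-\x^\star\|\le r$, and $\|Q(\x_0-\x^\star)\|>br_0^2$, then for \emph{every} sequence of feasible levels the iterates $\x_{n+1}=T_{\rho_n}(\x_n)$ satisfy
\[
\inf_{n\in\NN}\ (n+1)\|\x_n-\x^\star\|^2>0 .
\]
\end{prop}
\begin{proof}
Let $\eta:=\frac12\min_{i\in A}|g_i^\star|$ and $r\le\eta/(2L)$, and write $\u_n:=\x_n-\x^\star$ and $t_n:=t_{\rho_n}(\x_n)$. By \eqref{eq:main}, $\|\u_n\|\le r_0$. For $i\in A$, the $i$th entry of $\nabla f(\x_n)$ therefore has the sign of $g_i^\star$ and modulus at least $\eta$. Hence $t_n\le2F(\x_n)/\eta^2\le4\gamma r_0/\eta^2$. Since $Q\g^\star=\Null$, we also have $\|Q\nabla f(\x_n)\|\le L\|\u_n\|$. For small $r$, the projection onto $\setB$ thus never alters a coordinate outside $A$.

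Each coordinate in $A$ moves toward $x_i^\star$ by at least $\eta t_n$ per step until it reaches $x_i^\star$, where it stays. Consequently, the steps that start outside the face $\{\x\in\setB\mid(\forall i\in A)\ x_i=x_i^\star\}$ satisfy $\sum t_n\le r_0/\eta+4\gamma r_0/\eta^2$. Together they change $Q\u_n$ by at most $br_0^2$, where $b:=L(1/\eta+4\gamma/\eta^2)$. So either $\|\u_n\|$ is bounded away from zero, or the iterates enter the face at a point other than $\x^\star$.

On the face, $F(\x_n)\le\frac L2\|\u_n\|^2$, and hence
$\|\u_{n+1}\|\ge(1-Lt_n)\|\u_n\|\ge(1-L^2\|\u_n\|^2/\eta^2)\|\u_n\|$.
Since $(1-y)^{-2}\le1+4y$ on $[0,\frac14]$, it follows that $\|\u_{n+1}\|^{-2}\le\|\u_n\|^{-2}+4L^2/\eta^2$.
\end{proof}

The starting points covered by this proposition have density one in $\setB$ at $\x^\star$.

\subsection{Superiorization}
Both types of perturbations in \cite{fcs} move each coordinate toward its nearest constellation point. For $\beta_n\le1$ they keep the iterate in $\setB$, so \eqref{eq:exp} applies, with $\|\v_n\|\le D$. When $\gamma>0$, a slow sweep therefore erases the effect of all perturbations applied before $n_1$, up to an exponentially small error.

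For weights $\beta_n=\beta^n$ with $\beta<1$, the sum in \eqref{eq:exp} is at most $D\beta^{n_1}/(1-\beta)$, and $n_1\ge\log(f^\star/(2\rho_0))/\log q$. If $\rho_0<f^\star/2$, the superiorized detector is thus exponentially close to the box-relaxation decoder as $q\to1$. This agrees qualitatively with the simulations in \cite[Sec.~IV]{fcs}, where the variant with geometric weights performed like the box-relaxation decoder and only the variant with constant weights did better. Our constants are not optimized, and they are too large to give numerical predictions at the value $q=1.06$ used there.

\section{Conclusion}
For smooth convex costs, the APSM remains quasi-nonexpansive at levels up to $(4-\mu)\gamma^2/(2\mu L)$ below the optimal value, and this bound cannot be enlarged. Infeasible levels keep the step size from vanishing near a solution on the boundary. As a result, a sweep that does not know the optimal value can be exponentially more accurate than Polyak's method with the exact value. Two questions remain open. The cycle in Theorem~\ref{thm:window}(c) uses a piecewise quadratic cost, so quadratic costs may have a larger convergence threshold. The examples in Theorem~\ref{thm:lower} use a triangle, and we have not shown that boxes attain the same worst case.

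\appendices
\section{Proof of Theorem~\ref{thm:window}}\label{apx:window}
\emph{(a)} Write $t:=t_\rho(\x)$, $\g:=\nabla f(\x)$, $\h:=\g-\g^\star$, $\u:=\x-\z$, and $\r:=\x-\x'$, and let $R$ be the left-hand side of \eqref{eq:main}. We may assume that $t>0$, so $t\|\g\|^2=\mu(F(\x)+\Delta)$. From \eqref{eq:smooth} and $\langle\g^\star,\u\rangle\ge0$ we obtain
\begin{equation}\label{eq:three}
F(\x)\ge\frac{\|\h\|^2}{2L},\qquad
\langle\g,\u\rangle\ge F(\x)+\frac{\|\h\|^2}{2L},\qquad
\langle\h,\u\rangle\ge\frac{\|\h\|^2}L .
\end{equation}
For every $\tau\ge0$ we have $\z=P_\setK(\z-\tau\g^\star)$. With $\p:=t\g-\tau\g^\star$, firm nonexpansivity of $P_\setK$ gives $\|\x'-\z\|^2\le\|\u-\p\|^2-\|\r-\p\|^2$, that is,
\begin{equation}\label{eq:basic}
R\ge2\langle\p,\u\rangle-\|\p\|^2+\|\r-\p\|^2 .
\end{equation}
We also use the elementary inequality
\begin{equation}\label{eq:elem}
(\forall k\ge0)\quad k\|\p\|^2+\|\r-\p\|^2\ge\frac k{1+k}\|\r\|^2 .
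\end{equation}
The choice of $\tau$ depends on how $t$ compares with $\tau_{\mathrm c}:=(4-\mu)/(2L)$.

\emph{Case 1: $t\le\tau_{\mathrm c}$.} Take $\tau=t$, so that $\p=t\h$. By \eqref{eq:three}--\eqref{eq:elem} with $k=2/(tL)-1$,
\[
R\ge(1-tL/2)\|\r\|^2\ge\tfrac\mu4\|\r\|^2 .
\]
Convexity and \eqref{eq:smooth} give $F(\x')\le\langle\g,\x'-\z\rangle+\frac L2\|\r\|^2$. The projection inequality gives $t\langle\g,\x'-\z\rangle\le\langle\r,\x'-\z\rangle=\frac12(R-\|\r\|^2)$. Therefore
\[
2tF(\x')\le R+(tL-1)\|\r\|^2\le R+(1-\tfrac\mu2)\tfrac4\mu R\le\tfrac4\mu R .
\]
Since $c\le\mu/2$, these two bounds imply \eqref{eq:main}.

\emph{Case 2: $t>\tau_{\mathrm c}$.} Take the step size at the solution, $\tau:=t_\rho(\z)$. Then $\tau\gamma^2=\mu(\Delta)_+$ and $\tau\le\theta\tau_{\mathrm c}$. Expanding both sides verifies the identity in
\begin{equation}\label{eq:identity}
\|\p\|^2=t\tau\|\h\|^2+(t-\tau)\big(t\|\g\|^2-\tau\gamma^2\big)\le t\tau\|\h\|^2+(t-\tau)\mu F(\x).
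\end{equation}
Put $G:=2\langle\g,\u\rangle-\mu F(\x)$. Since $\p=(t-\tau)\g+\tau\h$, it follows that
\[
2\langle\p,\u\rangle-\|\p\|^2\ge(t-\tau)\big(G-\tau\|\h\|^2\big)+\tau\big(2\langle\h,\u\rangle-\tau\|\h\|^2\big).
\]
The last term is nonnegative by \eqref{eq:three}, because $\tau\le2/L$. Again by \eqref{eq:three},
\[
G\ge(2-\mu)F(\x)+\|\h\|^2/L\ge\tau_{\mathrm c}\|\h\|^2 .
\]
Hence $G-\tau\|\h\|^2\ge(1-\theta)G\ge(1-\theta)(2-\mu)F(\x)$. As $t-\tau\ge(1-\theta)t$, \eqref{eq:basic} yields
\[
R\ge c\,tF(\x)+\|\r-\p\|^2 .
\]
Moreover, \eqref{eq:identity} and \eqref{eq:three} give $\|\p\|^2\le t(2L\tau_{\mathrm c}+\mu)F(\x)=4tF(\x)$. Applying \eqref{eq:elem} with $k=c/4\le1/4$, we get $R\ge\frac c5\|\r\|^2$. This proves \eqref{eq:main}.

For \eqref{eq:contr}, choose $\z=P_\setX(\x)$. Then $d(\x',\setX)\le d(\x,\setX)$, so the minimum in \eqref{eq:main} is at least $\frac m2d(\x',\setX)^2$.

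\emph{(b)} Here $\gamma>0$, so $\nabla f$ has no zero in $\setK$. By \eqref{eq:three} and the Cauchy--Schwarz inequality,
\[
\|\g\|^2\le\big(\gamma+\sqrt{2LF(\x)}\big)^2\le(\gamma^2/\Delta+2L)(\Delta+F(\x)),
\]
which is \eqref{eq:tmin}. A projected gradient step of positive size fixes exactly the minimizers, so $\mathrm{Fix}(T_\rho)=\setX$.

If $\Delta<\Dc$, take $\theta=\Delta/\Dc$, so that $c>0$. By \eqref{eq:main} and \eqref{eq:tmin}, every orbit is Fej\'er monotone with respect to $\setX$, with $\x_{n+1}-\x_n\to\Null$ and $\min\{F(\x_n),F(\x_{n+1})\}\to0$. As $f$ is Lipschitz on bounded sets, $F(\x_n)\to0$, so all weak cluster points lie in $\setX$. A Fej\'er monotone sequence with this property converges weakly \cite[Thm.~5.5]{bc}. Geometric decay follows from \eqref{eq:contr} and \eqref{eq:tmin}.

\emph{(c)} Let $\tau:=\mu\Delta/\gamma^2>\tau_{\mathrm c}$. Choose $L'\in(0,L]$ with $2-\mu/2<\tau L'<2$, and then $\varphi\in(0,\pi/2)$ with
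\[
\tau L'+\tfrac\mu2\sin^2\varphi=2 .
\]
Set $\ell:=\gamma\tan\varphi/L'$, $\n_\pm:=(-\sin\varphi,\pm\cos\varphi)$, $\setC:=\mathrm{cone}\{\n_+,\n_-\}$, and
\[
f(\x):=\gamma x_1+\tfrac{L'}2\|P_\setC(\x)\|^2,\qquad\setK:=[0,2\ell]\times[-\ell,\ell].
\]
Since $\|P_\setC(\x)\|$ is the distance to the polar cone, $f$ is convex with $L'$-Lipschitz gradient $(\gamma,0)+L'P_\setC(\x)$. The origin minimizes $f$ over $\setK$, so $f^\star=0$ and $\g^\star=(\gamma,0)$.

Let $\a_\pm:=(0,\pm\ell)$. The vector $\a_+-\ell\cos\varphi\,\n_+$ is orthogonal to $\n_+$, and its inner product with $\n_-$ is $-2\ell\cos\varphi\sin^2\varphi<0$. Thus $P_\setC(\a_+)=\ell\cos\varphi\,\n_+$, which gives
\[
f(\a_+)=\frac{\gamma^2\sin^2\varphi}{2L'},\qquad\nabla f(\a_+)=\gamma\cos\varphi\,(\cos\varphi,\sin\varphi).
\]
At level $-\Delta$, the gradient step from $\a_+$ makes the first coordinate negative. It lowers the second coordinate by
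\[
\mu\,(f(\a_+)+\Delta)\frac{\tan\varphi}\gamma=\ell\big(\tfrac\mu2\sin^2\varphi+\tau L'\big)=2\ell .
\]
Hence $T_{-\Delta}(\a_+)=\a_-$, and by symmetry $T_{-\Delta}(\a_-)=\a_+$. \qed

\section{Proof of Lemma~\ref{lem:trap}}\label{apx:trap}
In the remaining appendices we write $f_n:=f(\x_n)$, $F_n:=F(\x_n)$, $\g_n:=\nabla f(\x_n)$, $e_n:=f_n-\rho_n$, $t_n:=t_{\rho_n}(\x_n)$, and $\r_n:=\x_n-\x_{n+1}$. Define the slope $S_n:=d(\Null,\g_n+N_\setK(\x_n))$. A step with $0<t_j\le1/L$ satisfies the standard inequalities (cf.\ \cite{thg})
\begin{equation}\label{eq:short}
f_j-f_{j+1}\ge\frac{\|\r_j\|^2}{2t_j},\qquad S_{j+1}\le\frac{\|\r_j\|}{t_j}\le S_j .
\end{equation}
The first follows from \eqref{eq:smooth} and $t_j\langle\g_j,\r_j\rangle\ge\|\r_j\|^2$. The second holds because $\r_j/t_j-\g_j\in N_\setK(\x_{j+1})$ and, by Fact~\ref{fact:smooth}, $\|\r_j-t_j(\g_j-\g_{j+1})\|\le\|\r_j\|$. The third holds because $P_\setK$ is nonexpansive and $\x_j=P_\setK(\x_j+t_j\n)$ for all $\n\in N_\setK(\x_j)$.

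It suffices to show by induction that $0<t_n\le1/L$ for $k\le n<\nu$. For $n=k$ this follows from the hypothesis. Let $k<n<\nu$, and suppose that it holds for $k,\dots,n-1$. By \eqref{eq:short},
\[
-\langle\g_n,\x_k-\x_n\rangle\le S_n\|\x_k-\x_n\|\le\sum_{j=k}^{n-1}\frac{\|\r_j\|^2}{t_j}\le2(f_k-f_n).
\]
Together with \eqref{eq:smooth}, this gives $\|\g_k-\g_n\|^2\le6L(f_k-f_n)$. Since $f_k\ge f_n>\rho_n\ge\rho_k$, we have $f_k-f_n<e_k$ and $0<e_n\le e_k$. Therefore
\[
\|\g_n\|\ge(\sqrt{15}-\sqrt6)\sqrt{Le_k}\ge\sqrt{2Le_n},
\]
and $0<t_n\le\mu/(2L)\le1/L$. \qed

\section{Proof of Theorem~\ref{thm:sweep}}\label{apx:sweep}
Since $\Delta_0\le\Dc/32$, inequalities \eqref{eq:main} and \eqref{eq:contr} hold with $c_0:=\mu(2-\mu)/4$ in place of $c$ at all levels $\rho\ge f^\star-\Delta_0$. By \eqref{eq:tmin},
\begin{equation}\label{eq:good}
\rho\in\mathcal W:=[f^\star-\Delta_0,\ f^\star-\Delta_0/2)\quad\Longrightarrow\quad(\forall\x\in\setK)\ \ t_\rho(\x)\ge\frac\mu{256L}.
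\end{equation}
A half-open interval of length $\lambda$ that the levels cross in increments of at most $\delta$ contains at least $\lfloor\lambda/\delta\rfloor$ of them. This number is at least $\lambda/(2\delta)$ if $\lambda\ge\delta$.

\emph{(a)} Put $\varepsilon:=F(\hat\x)$ and $E:=\sqrt{\delta LD^2}\ge\delta$. Every index with $\rho_n<f^\star+\varepsilon$ satisfies $n<\nu$, because $\rho_\nu\ge f^\star+\varepsilon$. Summing \eqref{eq:main} for a fixed $\z\in\setX$ gives
\begin{equation}\label{eq:budget}
c_0\sum_{n:\ \rho_n\ge f^\star-\Delta_0}t_n\min\{F_n,F_{n+1}\}\le D^2 .
\end{equation}

\emph{Feasible levels.} Suppose that $\varepsilon\ge4\delta$. At least $\varepsilon/(8\delta)$ indices satisfy $\rho_n-f^\star\in[\varepsilon/4,\varepsilon/2)$. For each of them, $\min\{F_n,F_{n+1}\}\ge\varepsilon/4$, since $f_j>\rho_j$ for $j<\nu$ and $F_\nu=\varepsilon$. If $\|\g_n\|^2<15Le_n$, then $t_n>\mu/(15L)$. Otherwise Lemma~\ref{lem:trap} gives $F_n\ge\varepsilon$, and so $e_n\ge F_n/2$. As $\|\g_n\|^2\le2\gamma^2+4LF_n$ by \eqref{eq:three}, we then have $t_n\ge\mu\varepsilon/(4\gamma^2+8L\varepsilon)$. In both cases $t_n\ge\mu\varepsilon/(15(\gamma^2+L\varepsilon))$, and \eqref{eq:budget} yields
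\begin{equation}\label{eq:feas}
\varepsilon\ge4\delta\quad\Longrightarrow\quad\varepsilon^3\le C_1\delta D^2(\gamma^2+L\varepsilon),\qquad C_1:=\frac{480}{c_0\mu}.
\end{equation}
This step needs only $\rho_0\le f^\star$.

\emph{Infeasible levels.} Let $C_2:=2^{16}/(c_0\mu)$ and $C_3:=8\sqrt{C_2}$, and suppose that $\gamma^2\ge C_3LE$. Then $\Delta_0\ge2\delta$, so at least $\Delta_0/(4\delta)$ levels lie in $\mathcal W$. By \eqref{eq:good} and \eqref{eq:budget}, there is $k\le\nu$ with $\rho_k\ge f^\star-\Delta_0$ and
\[
F_k\le\frac{1024\,\delta LD^2}{c_0\mu\Delta_0}=C_2\frac{LE^2}{\gamma^2}\le\Delta_0 .
\]
Thus $e_k\le2\Delta_0$, and
\[
\|\g_k\|^2\ge\big(\gamma-\sqrt{2L\Delta_0}\big)^2\ge\gamma^2/2=32L\Delta_0\ge15Le_k .
\]
Either $k=\nu$ or Lemma~\ref{lem:trap} applies, so $\varepsilon\le F_k\le C_2LE^2/\gamma^2$. Since $LE^2/\gamma^2\le E$, this is \eqref{eq:law}.

Finally, suppose that $\gamma^2<C_3LE$. If $\varepsilon>4E$, then \eqref{eq:feas} gives $\varepsilon^2\le C_1(C_3+1)E^2$. Hence $\varepsilon\le CE$ in any case. Since $E\le C_3LE^2/\gamma^2$, this is again \eqref{eq:law}.

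\emph{(b)} Let $\alpha:=c_0\mu m/(512L)\le1$. For $k\ge n_1$, \eqref{eq:contr} and \eqref{eq:good} give
\[
d(\x_{k+1},\setX)\le\omega_k\big(d(\x_k,\setX)+\beta_k\|\v_k\|\big),
\]
where $\omega_k=(1+\alpha)^{-1/2}$ if $\rho_k\in\mathcal W$, and $\omega_k=1$ otherwise. At least $\Delta_0/(2\delta)-1$ of the indices $n_1\le k<n$ are of the first kind. As $\log(1+\alpha)\ge\alpha/2$, the product of the $\omega_k$ is at most $\sqrt2\exp(-\alpha\Delta_0/(8\delta))$. Unrolling the recursion and using $d(\x_{n_1},\setX)\le D$ proves \eqref{eq:exp}. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{apx:lower}
For $m$ as in (a), put $\ell:=D/2$ and $\zeta:=\sqrt{2m/L}<1$. Let $\setK$ be the triangle with vertices $\Null$ and $\a_\pm:=(\ell,\pm\zeta\ell,0)$, let $\x_0:=\a_+$, and let
\[
f(\x):=\tfrac m2x_1^2+\tfrac L2x_2^2+\tfrac L2(x_3+\gamma/L)^2 .
\]
Then $\setK$ has diameter at most $D$, $\setX=\{\Null\}$, and $\g^\star=(0,0,\gamma)$. Quadratic growth holds with constant $m$. On $\setK$ we have
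\begin{equation}\label{eq:range}
0\le F\le\tfrac38mD^2\le\gamma^2/L,\qquad\gamma^2\le\|\nabla f\|^2\le2\gamma^2 .
\end{equation}
We use two properties of a projected gradient step of size $t$.

First, a step with $t\ge4/L$ exchanges $\a_+$ and $\a_-$. Indeed, the vector $\n:=\a_+-t\nabla f(\a_+)-\a_-$ satisfies
\[
\langle\n,\a_+-\a_-\rangle=2\zeta^2\ell^2(2-tL)\le0,\qquad
\langle\n,\Null-\a_-\rangle=m\ell^2(4/L-t)\le0,
\]
so $\n\in N_\setK(\a_-)$. The step from $\a_-$ is symmetric.

Second, every step satisfies $x_1'\ge(1-tm)x_1$. Otherwise we could raise the first coordinate of $\x'$ to $(1-tm)x_1\le\ell$, and obtain a point of $\setK$ closer to $\x-t\nabla f(\x)$. Since $1-y\ge e^{-2y}$ on $[0,\frac12]$, it follows that
\begin{equation}\label{eq:prod}
\x_k\in\{\a_+,\a_-\}\ \text{ and }\ (\forall n\ge k)\ mt_n\le\tfrac12
\quad\Longrightarrow\quad\hat x_1\ge\ell\exp\Big(-2m\sum_{n\ge k}t_n\Big).
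\end{equation}

\emph{(a)} Let $k$ be the first index with $f^\star-\rho_k<8\gamma^2/(\mu L)$. For $n<k$, \eqref{eq:range} gives $t_n\ge4/L$, so $\x_k\in\{\a_+,\a_-\}$. For $n\ge k$ it gives $t_n\le10/L$, and $t_n=0$ once $\rho_n\ge f^\star+\gamma^2/L$. At most $1+(8/\mu+1)\gamma^2/(L\delta)$ of these steps are nonzero. Since $m\le L/20$, \eqref{eq:prod} gives
\[
d(\hat\x,\setX)\ge\hat x_1\ge\frac D2\exp\left(-1-20\Big(\frac8\mu+1\Big)\frac{m\gamma^2}{L^2\delta}\right).
\]

\emph{(b)} Take $m:=L^2\delta/(20\gamma^2)$. The hypotheses give $\gamma^2\ge L\delta$ and $\gamma^4\ge L^3\delta D^2$, so $m$ is admissible in (a). Then $\hat x_1\ge D/C$, and $F(\hat\x)\ge\frac m2\hat x_1^2$ proves the claim.

\emph{(c)} Take $m:=(\delta\gamma^2/D^4)^{1/3}$, which is admissible for small $\delta$. At feasible levels, \eqref{eq:range} gives $t_n\le mD^2/\gamma^2\le1/L$, and at most $1+mD^2/\delta$ steps are nonzero. Hence
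\[
m\sum_{n\in\NN}t_n\le\frac mL+\frac{m^3D^4}{\gamma^2\delta}\le2 .
\]
By \eqref{eq:prod} with $k=0$, we obtain $F(\hat\x)\ge e^{-8}mD^2/8=e^{-8}(\delta\gamma^2D^2)^{1/3}/8$. \qed

\end{document}
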